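# Nearest-Neighbor Classification along the Entire Solution Path for LDA

Claude

*Autonomous unpublished manuscript*

LdaPath extracts $k$ sparse features from $k$-class data by Lasso regression of class indicators, and it labels a new point by the nearest projected training point. A coefficient $s\in(0,1]$ indexes the solution path. At $s=1$ each training class is mapped to one point, and a small $s$ has been recommended as the cure. We ask which classifier the method implements at a given $s$. We consider Gaussian classes with a common well-conditioned covariance, affinely independent means and sparse discriminant directions, as the sample size $n$ and the dimension ratio $d/n$ tend to infinity. For generic means we find the limiting classifier at every fixed $s$ other than $k-1$ breakpoints. The features are asymptotically optimal throughout. Below the first breakpoint, however, the training classes already pile up on $k$ parallel hyperplanes, and the classifier merely rounds one linear score. For every $k\ge3$, its limiting accuracy can be arbitrarily close to chance for all $s\le1/2$ while the Bayes error is arbitrarily small. For even $k\ge4$, the bound $1/2$ can be raised arbitrarily close to $1$. For two classes of equal size, piling helps: the limiting error decreases strictly along the path, from the Cover–Hart limit to the Bayes error. We also give a correction, computed from the training data, that removes the failure below the first breakpoint.

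Additional Key Words and Phrases: Linear discriminant analysis, Lasso, solution path, data piling, nearest neighbor

## 1. INTRODUCTION

High-dimensional data are often classified in two steps. A projection is learned by some form of Linear Discriminant Analysis (LDA), and the Nearest-Neighbor (NN) rule is then applied in the projected space. The same sample usually serves for both steps. We call the projected training points *prototypes*.

Ye et al. [2008] followed this scheme to annotate the developmental stages of *Drosophila* embryos. Their algorithm, LdaPath, writes multiclass LDA as a least squares problem and places a common $L_1$ bound on its $k$ weight vectors. They showed that at the unconstrained end of the path, all prototypes of a class coincide. They attributed the lower test accuracy there to this effect, and recommended a small value of the Lasso coefficient $s$.

This leaves open what the classifier does along the rest of the path. The theorem of Cover and Hart [1967] bounds the limiting NN error by twice the Bayes error. It does not apply here, because the prototypes are dependent and are not distributed like projected test points. Moreover, LdaPath produces $k$ features where LDA produces $k-1$. We will see that the extra dimension, which is asymptotically empty on test data, can decide the outcome.

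The collapse of training classes is known as *data piling* [Ahn and Marron 2010; Chang et al. 2021]. Work on sparse LDA has established the consistency of suitably tuned linear rules [Cai and Liu 2011; Mai et al. 2019]. When $d$ and $n$ are proportional, exact errors are known for $L_1$-regularized multiclass rules that select the largest score [Loureiro et al. 2021; Ghane et al. 2026]. In regression, Wang et al. [2022] proved the consistency of minimum $L_1$-norm interpolation for isotropic Gaussian features. Zhou et al. [2021] showed that the test loss is flat along a regularization path under benign overfitting conditions. These results concern the fitted linear functions. They do not determine the NN label, which depends on the arrangement of the prototypes at the scale of their spacing.

In this paper, we determine that label in a sparse Gaussian model with $d/n\to\infty$. The main results are as follows.

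1. For Gaussian classes with a common covariance and any $d$, we give an asymptotic formula for the NN label after any scatter-based projection to a fixed dimension (Theorem 2.1).
2. For generic class means, we identify the limit of LdaPath at each fixed $s$ other than $k-1$ breakpoints (Theorem 2.2).
3. We show that the limit can be near chance on almost separable classes when $k\ge3$ (Theorem 3.1). For two classes of equal size, the end of the path is optimal (Proposition 3.1).
4. We correct the prototypes below the first breakpoint, without holding out data (Proposition 3.2).

## 2. METHODS

The training set consists of independent points $x_i\sim N(\mu_{y_i},\Sigma)$ in $\mathbb R^d$, with labels $y_i\in\{1,\dots,k\}$. Class $c$ has $n_c=\pi_cn$ points, where $k$ and the proportions $\pi_c>0$ are fixed. An independent test pair $(x,y)$ is drawn from the mixture with these proportions. Limits of random quantities are in probability, and $\|\cdot\|$ is the Euclidean norm.

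### 2.1 An Overview of LdaPath

Class $c$ is coded by the vector $Y^{(c)}\in\mathbb R^k$ with entries

$$Y^{(c)}_j=\frac{\mathbf 1\{c=j\}-\pi_j}{\sqrt{\pi_j}}.$$

Let $Y\in\mathbb R^{n\times k}$ have rows $Y^{(y_i)}$ and columns $Y_j$. This is the matrix $Y_3$ of Ye et al. [2008]. The codes lie in the hyperplane $V$ orthogonal to $\sqrt\pi=(\sqrt{\pi_1},\dots,\sqrt{\pi_k})^T$, and $Y^TY/n$ is the orthogonal projector $P$ onto $V$.

Let $X\in\mathbb R^{n\times d}$ have rows $x_i-\bar x$, where $\bar x$ is the global centroid. For $d\ge n$, define

$$T_j=\min\{\|w\|_1:Xw=Y_j\},\qquad T=\max_jT_j.$$

The weight matrix $W=[w_1,\dots,w_k]$ is given by

$$w_j=\arg\min_{\|w\|_1\le\tau_j}\|Y_j-Xw\|,\qquad \tau_j=\min(sT,T_j).\tag{1}$$

If the minimizer is not unique, we take the one of least Euclidean norm. The prototypes are $z_i=W^T(x_i-\bar x)$. The output $\hat y$ is the label of the prototype nearest to $z=W^T(x-\bar x)$.

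Ye et al. identify the endpoint with the pseudo-inverse solution, but they compute the path by LARS [Efron et al. 2004]. That path ends at an interpolator of least $L_1$-norm [Tibshirani 2013], and Equation (1) follows the computed path. At $s=1$ we have $XW=Y$, as in their analysis.

### 2.2 The Sparse Gaussian Model

Let $\mu=\sum_c\pi_c\mu_c$, and let $M\in\mathbb R^{d\times k}$ have columns $\sqrt{\pi_j}(\mu_j-\mu)$. Then $\mu_c-\mu=MY^{(c)}$ and $MP=M$. We use three conditions as $n\to\infty$.

- **A1.** $d/n\to\infty$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.
- **A2.** $\Delta=M^T\Sigma^{-1}M$ is a fixed matrix of rank $k-1$.
- **A3.** Each column of $\Sigma^{-1}M$ has $L_1$-norm $o\big(\sqrt{n/\log(d/n)}\big)$.

The total covariance is $\Sigma_t=\Sigma+MM^T$. Define

$$B=\Sigma_t^{-1}M=\Sigma^{-1}M(I+\Delta)^{-1},\qquad R=\Delta(I+\Delta)^{-1},\qquad C=R-R^2.$$

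The population least squares features are $f(x)=B^T(x-\mu)\in V$. In class $c$,

$$f(x)\sim N(RY^{(c)},C),\tag{2}$$

and $C$ is positive definite on $V$. These features determine the class posterior, because $(\mu_c-\mu)^T\Sigma^{-1}(x-\mu)=(Y^{(c)})^T(I+\Delta)f(x)$.

The best affine predictor of $\mathbf 1\{y=j\}$ is

$$p_j(x)=\pi_j+\sqrt{\pi_j}\,f_j(x),\qquad\text{and}\qquad\sum_jp_j(x)=1.$$

The residual variance of the $j$-th coded response is

$$\sigma_j^2=1-\pi_j-R_{jj}>0.$$

We call the model *generic* if the $\sigma_j$ are distinct. For $k\ge3$, each difference $\sigma_i^2-\sigma_j^2$ is a nonconstant affine function of $R$, so almost every $\Delta$ is generic. For $k=2$, the model is generic exactly when $\pi_1\ne\pi_2$.

### 2.3 The Nearest-Neighbor Rule after a Learned Projection

This subsection does not use A1–A3. Let $\mathcal S$ consist of the class centroids and the within-class scatter matrix $S_w$, normalized by $1/n$. Consider prototypes

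$$z_i=G^Tx_i+t_{y_i}\in\mathbb R^m,$$

where the matrix $G$ and the shifts $t_c$ are measurable functions of $\mathcal S$. This covers classical and regularized LDA. It also covers LdaPath, since Equation (1) involves the data only through $X^TX$ and $X^TY$.

Let $\hat m_c$ be the centroid of the prototypes of class $c$, and let $\hat C=G^TS_wG$. With $g\sim N(0,I_m)$ and a query $z\in\mathbb R^m$, put

$$\Lambda_c(t)=n_c\Pr\nolimits_g\big(\|\hat m_c+\hat C^{1/2}g-z\|\le t\big),\qquad\Lambda=\sum_c\Lambda_c,\qquad q_c(z)=\int_0^\infty e^{-\Lambda}\,d\Lambda_c.$$

The next theorem reduces the effect of reusing the sample to $\hat m_c$ and $\hat C$ (the proof is in Appendix A). Its first step is the rotation argument that Läuter et al. [1998] used to construct exact tests from data-dependent scores.

**THEOREM 2.1.** *There is a sequence $\epsilon_n\to0$, depending only on $m$ and $\pi$, such that on the event $\hat C\ne0$, for all $z$ and $c$,*

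$$\big|\Pr(\text{the prototype nearest to }z\text{ has label }c\mid\mathcal S)-q_c(z)\big|\le\epsilon_n.$$

The bound is uniform over nearly singular $\hat C$, which is the case that LdaPath produces. We evaluate $q_c$ in two situations (Appendix B). Write $\phi_A$ for the density of $N(0,A)$.

**LEMMA 2.1.** *Suppose that, along a deterministic sequence, $\hat m_c\to m_c$, $\hat C\to C_*\neq0$, and the query tends to $z$.*

*(a) If $C_*$ is nonsingular, then $q_c\to\pi_c\phi_{C_*}(z-m_c)\big/\sum_l\pi_l\phi_{C_*}(z-m_l)$.*

*(b) If the kernel of $C_*$ is spanned by a vector $\nu\neq0$, and a unique class $c$ minimizes $|\nu^T(z-m_c)|$, then $q_c\to1$.*

### 2.4 The Limiting Classifier

We first locate the prototypes (Appendix C). The proof adapts the Gaussian comparison arguments of Wang et al. [2022] and Zhou et al. [2021] to class indicators.

**PROPOSITION 2.1.** *Assume A1–A3. There is a deterministic sequence $\rho\to\infty$ with $\rho T_j/\sqrt n\to\sigma_j$ for all $j$. Let $w_j$ solve the minimization in Equation (1) with any bounds $\tau_j\le T_j$ such that $\tau_j/T_j\to\theta_j\in(0,1]$. With $\Theta=\operatorname{diag}(\theta_j)$,*

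$$\|\Sigma_t^{1/2}(W-B)\|_F\to0,\qquad n^{-1/2}\|XW-Y\Theta-XB(I-\Theta)\|_F\to0.\tag{3}$$

For LdaPath, $\theta_j=\min(1,s/s_j)$, where

$$s_j=\sigma_j/\max_l\sigma_l.$$

Thus test points receive the optimal features $f(x)$ in the limit, at every fixed $s>0$. Only the prototypes change with $s$. Their $j$-th coordinate moves a fraction $\theta_j$ of the way to the class code, so their centroids and covariance tend to

$$m_c=\Theta Y^{(c)}+(I-\Theta)RY^{(c)},\qquad C_*=(I-\Theta)C(I-\Theta).\tag{4}$$

This leads to our main theorem (Appendix D).

**THEOREM 2.2.** *Assume A1–A3 for a generic model, and number the classes so that $s_1<\dots<s_k=1$. Fix $s\in(0,1]\setminus\{s_1,\dots,s_{k-1}\}$. Then $\Pr(\hat y=c\mid\mathcal S,x)-Q_c(x)\to0$, where $Q_c(x)$ is the probability that the following rule outputs $c$.*

*(i) If $s<s_1$, put $a_j=1/(s_j-s)$. Output the class $c$ for which $a_c$ is nearest to $\sum_ja_jp_j(x)$.*

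*(ii) If $s_1<s<1$, let $J=\{j:s_j<s\}$, and let $K$ be its complement. If $p_j(x)>1/2$ for some $j\in J$, output the $c\in J$ that maximizes $(2p_c(x)-1)/\pi_c$. Otherwise draw $c\in K$ with probability proportional to $\pi_c\,\phi_{(C_*)_{KK}}\big((f(x)-m_c)_K\big)$.*

*(iii) If $s=1$, output the class that maximizes $(2p_c(x)-1)/\pi_c$.*

*In particular, the error of LdaPath converges to the error $\operatorname{Err}(s)$ of this rule.*

Case (i) has a simple geometric meaning. Along the direction $\nu=(I-\Theta)^{-1}\sqrt\pi$, the within-class variance of the prototypes vanishes, while their $k$ centroids remain distinct. The training classes therefore pile up on $k$ parallel hyperplanes, however small the fixed coefficient $s$ is. The NN rule picks the nearest hyperplane, and so uses one linear score in place of $k-1$.

The same failure occurs if the common bound is replaced by a common penalty. Let $w_j$ minimize $\|Y_j-Xw\|^2+2\gamma\rho\sqrt n\|w\|_1$, with $\gamma\in(0,\min_j\sigma_j)$ fixed. Under the assumptions of Theorem 2.2, the limit is rule (i) with $a_j=\sigma_j$ (Appendix D).

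## 3. CONSEQUENCES

Conditions A1–A3 are assumed throughout this section.

### 3.1 Choice of the Lasso Coefficient

The score in rule (i) is determined by the residual variances, and it need not separate the classes. Suppose that three equally frequent stages have means that are nearly collinear and equally spaced. The first and last stages have almost the same residual variance, so they receive almost the same $a_j$. The rule then contrasts the middle stage with the outer two and ignores the direction of development. The next theorem makes this precise for all $k\ge3$ (Appendix E).

**THEOREM 3.1.** *Let $k\ge3$, $\pi_c=1/k$ and $0<\epsilon<1/2$. There is a nonempty open set of generic matrices $\Delta$ for which the Bayes error is less than $\epsilon$, while*

$$\operatorname{Err}(s)>1-\frac1k-\epsilon\qquad\text{for all }s\in(0,1/2].$$

*If $k$ is even, the set can be chosen so that this inequality holds for all $s\in(0,1-\epsilon]$, and also $\operatorname{Err}(1)>1-2/k-\epsilon$.*

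Hence no inequality of Cover–Hart type holds for LdaPath with $k\ge3$. For even $k\ge4$, cross-validation over a fixed finite subset of $(0,1]$ does not help. For small $\epsilon$, every candidate falls under the theorem, and its output agrees with a deterministic rule with probability tending to one. Any choice made from the training data therefore has asymptotic accuracy at most $2/k+\epsilon$.

### 3.2 Two Classes

For two classes of unequal size, all three rules in Theorem 2.2 compare $p_1(x)$ with $1/2$. The limiting error is then constant away from the breakpoint.

For equal sizes, $w_2=-w_1$ and the extra dimension is absent. In this case partial piling reduces the randomness of the NN label (Appendix F).

**PROPOSITION 3.1.** *Let $k=2$ and $\pi_1=\pi_2$. Let $D$ be the Mahalanobis distance between the means, and let $\xi\sim N(D^2/2,D^2)$. For fixed $s\in(0,1)$, the error of LdaPath converges to*

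$$\operatorname{Err}(s)=\mathbb E\,\frac1{1+e^{\beta(s)\xi}},\qquad\beta(s)=\frac{1+4s/D^2}{(1-s)^2}.$$

*This function is strictly decreasing. As $s\to0$, it tends to the Cover–Hart limit $1-\mathbb E\sum_c\Pr(y=c\mid x)^2$. As $s\to1$, it tends to the Bayes error, which is also the limiting error at $s=1$.*

### 3.3 Correcting the Prototypes

The endpoints $T_j$ are available once the path has been computed, so the displacement in Equation (3) can be undone. Put $\hat\Theta=\operatorname{diag}(sT/T_j)$ and

$$\tilde z_i=P(I-\hat\Theta)^{-1}\big(z_i-\hat\Theta Y^{(y_i)}\big).$$

This has the form of the generalized cross-validation correction [Golub et al. 1979]. A related mismatch between training and test projections in kernel PCA was treated by Abrahamsen and Hansen [2011].

**PROPOSITION 3.2.** *Fix $0<s<\min_js_j$. The model need not be generic. Classify $Pz$ using the prototypes $\tilde z_i\in V$. Then the NN error converges to the Cover–Hart limit, and the error of the classical LDA rule fitted to the $\tilde z_i$ converges to the Bayes error.*

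The proof is in Appendix F.

## 4. DISCUSSION

In this paper, we determined the limiting classifier of LdaPath in a sparse Gaussian model with $d/n\to\infty$. At every fixed $s$, the extracted features retain all the discriminant information in the limit. The loss arises from reusing the fitted training points. A common $L_1$ bound pulls their coordinates toward the class codes at different rates, which separates the training classes in a way that test data do not reproduce.

These are limit theorems, and we report no experiments. Convergence is likely to be slow: even in isotropic regression, the squared error of the $L_1$ interpolator has order $1/\log(d/n)$ [Wang et al. 2022]. We therefore make no prediction for the images of Ye et al., where $d/n$ is moderate. Theorem 2.2 also leaves out the breakpoints, tied residual variances with $k\ge3$, and coefficients that tend to zero with $n$. Theorem 2.1 applies in all these cases, and also for bounded $d/n$, but a finer description of $\hat m_c$ and $\hat C$ is needed to evaluate it.

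## APPENDIX

### A. Proof of Theorem 2.1

*Step 1: the conditional law.* Let $X_0$ be the uncentered data matrix. Let $\mathcal E\subset\mathbb R^n$ consist of the vectors that sum to zero on each class. Its dimension is $N=n-k$, and we write $\Pi$ for its projector.

If an orthogonal matrix $O$ fixes $\mathcal E^\perp$ pointwise, then $OX_0$ has the same law and the same statistic $\mathcal S$ as $X_0$. By polar decomposition, $\Pi X_0G=\sqrt n\,H\hat C^{1/2}$, where $H$ has $m$ orthonormal columns in $\mathcal E$. Choose $O$ independently from the Haar measure on the group of such matrices. Then $OH$ is a uniform frame in $\mathcal E$, independent of $X_0$. Given $\mathcal S$, the prototypes are therefore distributed as

$$z_i=\hat m_{y_i}+\hat C^{1/2}U_i,$$

where the $U_i$ are the rows of $\sqrt n$ times a uniform $m$-frame in $\mathcal E$.

*Step 2: finitely many rows.* Fix $r$, and let $\mathcal I$ be a set of $r$ indices. The block $U_{\mathcal I}$ has the law of $\sqrt n\,\Pi_{\mathcal I\mathcal I}^{1/2}H'$, where $H'$ is an $r\times m$ corner of a Haar orthogonal matrix of order $N$. Here $\Pi_{\mathcal I\mathcal I}=I_r+O(1/n)$, uniformly in $\mathcal I$.

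For $N\ge r+m$, the density of $H'$ is proportional to $\det(I-u^Tu)^{(N-r-m-1)/2}$ on $\{\|u\|_{\rm op}<1\}$ [Eaton 1989, Proposition 7.3; Jiang 2006, Lemma 2.5]. After the substitution $u\mapsto u/\sqrt N$, this expression is at most $e^{-\|u\|_F^2/4}$ for large $N$. It equals $(1+o(1))e^{-\|u\|_F^2/2}$ uniformly on $\|u\|_F\le2\log n$. Consequently, for a standard Gaussian $r\times m$ matrix $\Gamma$,

$$\Pr(U_{\mathcal I}\in A)=(1+o(1))\Pr(\Gamma\in A)+o(n^{-r}),\tag{5}$$

uniformly in $\mathcal I$ and in the Borel set $A$.

*Step 3: the nearest point.* Put $D_i=\|z_i-z\|$. Since $\hat C\ne0$, ties have probability zero, and $\Lambda$ is continuous with $\Lambda(0)=0$ and $\Lambda(\infty)=n$. Fix $L>0$, and for $n>L$ choose $t_L$ with $\Lambda(t_L)=L$.

Consider the event that the nearest prototype has label $c$ and lies within distance $t_L$. By the Bonferroni inequalities, its probability lies between consecutive partial sums of $\sum_{r\ge0}(-1)^rS_r$, where

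$$S_r=\sum_{i:y_i=c}\ \sum_{|\mathcal I|=r,\ i\notin\mathcal I}\Pr\big(D_i\le t_L,\ D_l\le D_i\text{ for all }l\in\mathcal I\big).$$

There are at most $n^{r+1}$ terms, each involving $r+1$ rows. By Equation (5), we may replace these rows by independent Gaussian rows. Each point then falls within $t_L$ with probability at most $L/\min_cn_c$, so allowing repeated indices changes the sum by $O(1/n)$. Hence, for each fixed $r$,

$$S_r=\int_0^{t_L}\frac{\Lambda^r}{r!}\,d\Lambda_c+o(1).$$

The integral is at most $L^{r+1}/r!$. Letting the order of truncation grow, we find that the event has probability $\int_0^{t_L}e^{-\Lambda}d\Lambda_c+o(1)$.

Summing over $c$ shows that $\Pr(\min_iD_i>t_L)=e^{-L}+o(1)$. The part of $q_c$ beyond $t_L$ is at most $e^{-L}$. All errors are uniform in $z$, $\hat m_c$ and $\hat C$, so letting $L\to\infty$ proves the theorem. □

### B. Proof of Lemma 2.1

For every $t_0$, the interval $(t_0,\infty)$ contributes at most $e^{-\Lambda(t_0)}$ to $q_c$. Also, $\sum_cq_c=1-e^{-n}$.

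(a) Let $q_c^*$ be the claimed limit, and fix $\eta>0$. The Gaussian densities converge locally uniformly. For a small fixed $t_0$ and large $n$, it follows that $|d\Lambda_c/d\Lambda-q_c^*|\le\eta$ on $[0,t_0]$. Since $\Lambda(t_0)\to\infty$, we get $\limsup|q_c-q_c^*|\le\eta$.

(b) Call the minimizing class 1. Let $\epsilon^2\to0$ be the least eigenvalue of $\hat C$. Use an orthonormal eigenbasis of $\hat C$, with origin at the query. Let $h_c$ be the absolute value of the coordinate of $\hat m_c$ along the least eigenvector. Then $h_c\to|\nu^T(z-m_c)|/\|\nu\|$.

Write $h=\lim h_1$ and $h'=\min_{c\ne1}\lim h_c$, and fix $t_0$ with $h<t_0<(h+h')/2$. The limiting law of class 1 gives positive mass to the open ball of radius $t_0$, so $\Lambda(t_0)\to\infty$.

Let $c\ne1$ and let $n$ be large. If $\epsilon=0$, then $\Lambda_c(t_0)=0$. Otherwise, replace the coordinate along the least eigenvector by its absolute value $u$. This preserves distances to the query. For $0\le u\le t_0$, the ratio of the densities of $u$ in classes $c$ and 1 is at most

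$$2\exp\Big(-\frac{(h_c-h_1)(h_c+h_1-2u)}{2\epsilon^2}\Big),$$

which tends to zero uniformly. The other coordinates are independent of $u$, and their densities are bounded above and away from zero on the ball. Thus $d\Lambda_c\le o(1)\,d\Lambda_1$ on $[0,t_0]$. It follows that $q_c\to0$ for $c\ne1$, and so $q_1\to1$. □

### C. Proof of Proposition 2.1

We use Gordon's inequality in the following form [Gordon 1985; Thrampoulidis et al. 2015]. Let the matrix $\Gamma$ and the vectors $g,g'$ have independent standard Gaussian entries. Let $a,b$ range over compact sets, and let $\Psi$ be continuous. Then, for every $t$,

$$\Pr\Big(\min_a\max_b\,[a^T\Gamma b+\Psi(a,b)]<t\Big)\le2\Pr\Big(\min_a\max_b\,\big[\|b\|g^Ta+\|a\|g'^Tb+\Psi(a,b)\big]\le t\Big).$$

We call the min–max on the right the auxiliary value.

Identify the centered vectors of $\mathbb R^n$ with $\mathbb R^{n-1}$. Then $X=YM^T+\Gamma\Sigma^{1/2}$. Write $\|w\|_\Sigma^2=w^T\Sigma w$, and let $h\sim N(0,\Sigma)$ and $g\sim N(0,I_{n-1})$ be independent. Below, "with high probability" means with probability tending to one.

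*Step 1: the scale $\rho$.* Define

$$F_t(h)=\max_{\|w\|\le1}\big(h^Tw-t\|w\|_1\big)=\Big(\sum_l(|h_l|-t)_+^2\Big)^{1/2},$$

$$\psi(t)=\mathbb EF_t(h)^2=2\sum_l\int_0^\infty u^2\phi_{\Sigma_{ll}}(t+u)\,du.$$

Let $\rho$ solve $\psi(\rho)=n$. For fixed $t$, the ratio $\psi(t)/d$ is bounded away from zero, so $\rho\to\infty$. The integral formula gives, for $t\geq0$,

$$\psi(t)\le d\kappa e^{-t^2/(2\kappa)},\qquad\psi(t+1)\le e^{-t/\kappa}\psi(t).$$

Hence $\rho=O(\sqrt{\log(d/n)})$, $\psi(\rho+1)/n\to0$ and $\psi(\rho-1)/n\to\infty$. Since $F_t$ is 1-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}F_t(h)\le\kappa$. Therefore

$$F_{\rho+1}(h)/\sqrt n\to0,\qquad F_{\rho-1}(h)/\sqrt n\to\infty.\tag{6}$$

*Step 2: the cost of interpolation.* Apply Gordon's inequality to $\min_{\|u\|=1}F_{\rho-1}(X^Tu)$. The auxiliary value is at least

$$F_{\rho-1}(h)-\sqrt\kappa\,\|g\|-\|YM^T\|_{\rm op}.$$

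Since $\|YM^T\|_{\rm op}^2\le n\kappa\|\Delta\|_{\rm op}$, this tends to infinity by Equation (6). With high probability, $\|X^Tu\|_\infty>\rho-1$ for all unit vectors $u$. The symmetric convex hull of the columns of $X$ then contains the ball of radius $\rho-1$, an estimate of the type due to Gluskin [1989]. Thus

$$\text{every }e\in\mathbb R^{n-1}\text{ equals }Xv\text{ for some }v\text{ with }\|v\|_1\le\|e\|/(\rho-1).\tag{7}$$

In particular, $T_j\le n$ with high probability.

*Step 3: a lower bound.* Let $b_j$ be the $j$-th column of $B$, and put $r_j(w)=Y_j-YM^Tw$. Expanding the square gives

$$L_j(w):=\|r_j(w)\|^2/n+\|w\|_\Sigma^2=\sigma_j^2+\|w-b_j\|_{\Sigma_t}^2.$$

We claim that for each $\eta>0$, with high probability, all $w$ with $\|w\|_1\le n$ satisfy

$$\|Y_j-Xw\|+(\rho+1)\|w\|_1\ge(1-\eta)\sqrt{nL_j(w)}.\tag{8}$$

Apply Gordon's inequality to the minimum over $w$ of the difference of the two sides, writing the first norm as a maximum over unit vectors. In the auxiliary value, that norm is replaced by

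$$\big\|r_j(w)+\|w\|_\Sigma\,g\big\|+h^Tw.$$

We have $\|g\|^2/n\to1$. The vector $r_j(w)$ lies in the column space of $Y$, and the projection of $g$ on this space is bounded in probability. So the first term is $(1+o_P(1))\sqrt{nL_j(w)}$, uniformly in $w$. For the second term,

$$h^Tw+(\rho+1)\|w\|_1\ge-F_{\rho+1}(h)\|w\|\ge-F_{\rho+1}(h)\sqrt{\kappa L_j(w)}.$$

By Equation (6), the auxiliary objective is at least $(\eta-o_P(1))\sqrt{nL_j(w)}$. As $L_j\ge\sigma_j^2$, its minimum is positive with high probability. This proves the claim.

*Step 4: the path.* Write $|w|=\rho\|w\|_1/\sqrt n$. By A3, $|b_j|\to0$. The residual $e_j=Y_j-Xb_j$ satisfies $\|e_j\|/\sqrt n\to\sigma_j$ by the law of large numbers. By Equation (7), $e_j=Xv_j$ with $|v_j|\le\sigma_j+o_P(1)$. So $b_j+v_j$ is an interpolator, and $\rho T_j/\sqrt n\le\sigma_j+o_P(1)$. Equation (8) gives the reverse inequality.

It follows that $|w_j|\le\theta_j\sigma_j+o_P(1)$. Fix $0<\theta<\theta_j$. The vector $w'=b_j+\theta v_j$ is feasible with high probability, and its residual is $(1-\theta)e_j$. Letting $\theta\uparrow\theta_j$ gives

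$$\|Y_j-Xw_j\|/\sqrt n\le(1-\theta_j)\sigma_j+o_P(1).$$

Insert these two upper bounds into Equation (8). They force $L_j(w_j)\to\sigma_j^2$, which is the first limit in Equation (3). They also force $\|Y_j-Xw_j\|/\sqrt n\to(1-\theta_j)\sigma_j$.

Finally, $Xw_j$ is the projection of $Y_j$ onto a convex set that contains $Xw'$. Hence

$$\frac{\|Xw_j-Xw'\|^2}{n}\le\frac{\|Y_j-Xw'\|^2-\|Y_j-Xw_j\|^2}{n}\to\sigma_j^2\big[(1-\theta)^2-(1-\theta_j)^2\big].$$

Since $Xw'=\theta Y_j+(1-\theta)Xb_j$, letting $\theta\uparrow\theta_j$ proves the second limit. □

### D. Proof of Theorem 2.2

We have $z-f(x)=(W-B)^T(x-\mu)-W^T(\bar x-\mu)$. Both $x$ and $\bar x$ are independent of $X$. Given $X$, the two terms have second moments $\|\Sigma_t^{1/2}(W-B)\|_F^2$ and $\operatorname{tr}(W^T\Sigma W)/n$. So $z-f(x)\to0$.

Equations (2) and (3), with the law of large numbers, give $\hat m_c\to m_c$ and $\hat C\to C_*$. The law of $f(x)$ does not depend on $n$. By Skorokhod's representation theorem, we may apply Lemma 2.1 pointwise. Since $f(x)$ has a density on $V$, ties in rules (i)–(iii) have probability zero.

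(i) Here $I-\Theta$ is invertible, and the kernel of $C_*$ is spanned by $\nu=(I-\Theta)^{-1}\sqrt\pi$. Equation (4) gives $m_c=Y^{(c)}-(I-\Theta)(I-R)Y^{(c)}$. Since $(I-R)Y^{(c)}\in V$, we have $\nu^Tm_c=\nu^TY^{(c)}$. Therefore

$$\nu^T(f(x)-m_c)=\sum_j\frac{p_j(x)-\mathbf 1\{c=j\}}{1-\theta_j}=s\Big(\sum_ja_jp_j(x)-a_c\Big),\tag{9}$$

where we used $1/(1-\theta_j)=1+sa_j$ and $\sum_jp_j=1$. Theorem 2.1 and Lemma 2.1(b) give the result.

(ii) With high probability, $sT>T_j$ for all $j\in J$, so the $J$-coordinates of each prototype equal those of its class code exactly. Put $\delta_c=\|(z-Y^{(c)})_J\|$. Then

$$\delta_c^2=\sum_{j\in J}\frac{p_j(x)^2}{\pi_j}-\mathbf 1\{c\in J\}\,\frac{2p_c(x)-1}{\pi_c}+o_P(1).\tag{10}$$

The classes in $K$ share exactly the same $\delta_c$. The set of classes minimizing $\lim\delta_c$ is thus almost surely either one class of $J$ or all of $K$, according to the test in rule (ii).

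Let $\tilde\Lambda_c$ be defined like $\Lambda_c$, using only the $K$-coordinates. Then $\Lambda_c(t)=0$ for $t<\delta_c$, and $\Lambda_c(t)=\tilde\Lambda_c\big(\sqrt{t^2-\delta_c^2}\big)$ otherwise. The block $(C_*)_{KK}$ is nonsingular, because no nonzero multiple of $\sqrt\pi$ is supported on $K$.

Choose $t_0$ strictly between the two smallest distinct values of $\lim\delta_c$. Then $\Lambda(t_0)\to\infty$, and only the minimizing classes contribute on $[0,t_0]$. If one class is minimizing, its $q_c$ tends to one. If $K$ is minimizing, substitute $\sqrt{t^2-\delta_c^2}$ for $t$. The proof of Lemma 2.1(a), applied to the $\tilde\Lambda_c$ with $c\in K$, then gives the stated probabilities. Theorem 2.1 completes this case.

(iii) The prototypes equal the codes. Apply Equation (10) with $J=\{1,\dots,k\}$. □

*The penalized form.* In the notation of Appendix C, the objective divided by $n$ is $\|Y_j-Xw\|^2/n+2\gamma|w|$. Comparison with $w=0$ shows that $|w_j|$ is bounded. By Equation (8), the value at $w_j$ is at least

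$$(\sigma_j-|w_j|)_+^2+2\gamma|w_j|-o_P(1).$$

The function $(\sigma_j-t)_+^2+2\gamma t$ has its unique minimum at $t=\sigma_j-\gamma$. The vector $b_j+(1-\gamma/\sigma_j)v_j$ attains this minimum value up to $o_P(1)$. Hence $|w_j|\to\sigma_j-\gamma$.

Proposition 2.1 now applies with $\tau_j=\|w_j\|_1$ and $1/(1-\theta_j)=\sigma_j/\gamma$. The first equality in Equation (9) gives rule (i) with $a_j=\sigma_j$. □

### E. Proof of Theorem 3.1

Every symmetric $R$ that annihilates $\sqrt\pi$ and has eigenvalues in $(0,1)$ on $V$ arises from a model satisfying A1–A3. For example, take $\Delta=R(I-R)^{-1}$, $d=n^2$, $\Sigma=I$, and $M=\Delta^{1/2}$ padded with zero rows. We may therefore work with $R$. The rules do not depend on the numbering of the classes, so we do not order the $s_j$.

Choose a unit vector $u\in\mathbb R^k$ with distinct entries and $u_{k+1-j}=-u_j$. Then $u\in V$. For $0<\delta<1/2<r<1$, put

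$$R=r\,uu^T+\delta(P-uu^T).$$

We fix $\delta$ first, with $\sqrt{2k\delta}<\epsilon$, then $u$, and then $r$.

*The Bayes error.* In class $c$, $u^Tf(x)\sim N\big(r\sqrt k\,u_c,\ r(1-r)\big)$. The $u_c$ are distinct, so the Bayes error is below $\epsilon$ when $r$ is close to 1.

*The first breakpoint.* With $\omega=(r-\delta)/(1-\delta)\in(0,1)$,

$$\sigma_j^2=(1-\delta)\big(1-1/k-\omega u_j^2\big).\tag{11}$$

Since $u_j^2\le1/2$ and $k\ge3$, we get

$$\min_js_j^2\ge1-\frac{\omega}{2(1-1/k)}>\frac14.$$

Set $s_0=1/2$ for odd $k$. For even $k$, take $u$ within distance $\delta$ of $k^{-1/2}(1,\dots,1,-1,\dots,-1)^T$. By Equation (11), $\min_js_j\to1$ as $\delta\to0$, uniformly in $r$. For small $\delta$ we may then set $s_0=1-\epsilon$. In both cases, $s_0<\min_js_j$.

*The score.* For $s\in[0,s_0]$, let $a$ have entries $1/(s_j-s)$. Equation (11) gives $a_{k+1-j}=a_j$, so $a^Tu=0$. The vector $a$ is not constant, because $|u_1|\ne|u_2|$. Rule (i) depends on $x$ only through $\alpha^Tf(x)$, where $\alpha=Pa/\|Pa\|$.

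Since $R\alpha=\delta\alpha$, this score has variance $\delta(1-\delta)$ in each class. Its class means are at most $\delta\sqrt{k-1}$ in absolute value. Thus

$$\frac{|\alpha^TRY^{(c)}|}{\sqrt{\alpha^TC\alpha}}<\sqrt{2k\delta}<\epsilon\qquad\text{for all }c\text{ and }s\in[0,s_0].\tag{12}$$

Each class-conditional law of the score is therefore at total variation distance less than $\epsilon$ from $N(0,\alpha^TC\alpha)$. Any rule based on the score has accuracy below $1/k+\epsilon$.

*The endpoint, for even $k$.* Rule (iii) selects the largest $f_j(x)$. In class $c$, write $f(x)=RY^{(c)}+C^{1/2}g$ with $g\sim N(0,I_k)$. For $j$ and $l$ in the same half of $\{1,\dots,k\}$, we have $|u_j-u_l|\le2\delta$. Hence, uniformly in $r$,

$$f_j(x)-f_l(x)=\sqrt{\delta(1-\delta)}\,(g_j-g_l)+O\big(\delta(1+\|g\|)\big).$$

As $\delta\to0$, the probability that $f_c(x)$ is the largest in its own half tends to $2/k$. For small $\delta$, the accuracy of rule (iii) is below $2/k+\epsilon$.

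*Perturbation.* All the inequalities obtained are strict, and the quantities involved are continuous in $R$. The left side of Equation (12) is jointly continuous in $R$ and $s$, and $s$ ranges over a compact interval. The inequalities therefore hold on a neighborhood of $R$. The generic matrices form an open dense subset of this neighborhood, and Theorem 2.2 applies to them. □

### F. Proofs of Propositions 3.1 and 3.2

*Proposition 3.1.* Since $Y_2=-Y_1$, we have $w_2=-w_1$ and $\theta_1=\theta_2=s$. It suffices to use the first coordinate, multiplied by $\sqrt2$ so that the codes are $\pm1$.

Put $r=D^2/(4+D^2)$. By Equation (2), the limiting test score $\zeta$ has laws $N(\pm r,\,r(1-r))$ in the two classes. Its log likelihood ratio is $\xi=2\zeta/(1-r)$, which has law $N(D^2/2,D^2)$ in class 1.

By Equation (4), the prototypes have limiting centroids $\pm(s+(1-s)r)$ and variance $(1-s)^2r(1-r)$. Theorem 2.1 and Lemma 2.1(a) show that the limiting log odds of the NN label are

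$$\frac{2(s+(1-s)r)\,\zeta}{(1-s)^2r(1-r)}=\beta(s)\,\xi.$$

Symmetry between the classes gives the formula for $\operatorname{Err}(s)$.

The density $\varphi$ of $N(D^2/2,D^2)$ satisfies $\varphi(-t)=e^{-t}\varphi(t)$. Hence

$$\operatorname{Err}(s)=\Pr(\xi<0)+\int_0^\infty\frac{1-e^{-t}}{1+e^{\beta(s)t}}\,\varphi(t)\,dt.$$

The first term is the Bayes error. The integral decreases strictly to zero as $\beta$ increases from 1 to infinity. At $\beta=1$ the label is drawn from the true posterior, which gives the Cover–Hart limit. At $s=1$ the prototypes are $\pm1$, and the limiting rule is the sign of $\zeta$, which is the Bayes rule. □

*Proposition 3.2.* By Proposition 2.1, $\hat\Theta\to\Theta$, and $I-\Theta$ is invertible. By Equation (4), the corrected prototypes have limiting centroids $RY^{(c)}$ and covariance $C$, which is nonsingular on $V$. Also $Pz-f(x)\to0$.

These limits are the parameters in Equation (2), and $f(x)$ determines the posterior. So the fitted LDA posterior converges to $\Pr(y=c\mid x)$, and its error converges to the Bayes error.

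The corrected prototypes have the form required in Section 2.3, with $m=k-1$. By Theorem 2.1 and Lemma 2.1(a), the NN label is asymptotically drawn from the same posterior. Its error therefore converges to the Cover–Hart limit. □
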